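# Singular Values and Minimum Control Energy of Linear Ensemble Systems with Polynomial Parameter Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of controlling a linear ensemble $\dot X=A(\beta)X+B(\beta)u$ whose matrices are polynomial in one parameter on a compact interval. The $m$ inputs are assumed nonredundant, meaning that the columns of $B,AB,A^2B,\dots$ are linearly independent functions. Complex eigenvalues, Jordan blocks and overlapping spectra are allowed. We prove that, for each fixed horizon $T$, the singular values of the input-to-state operator satisfy $k\,\sigma_k^{m/k}\to emT\,\mathrm{cap}/4$, where $\mathrm{cap}$ is a capacity attached to the ensemble. We also find the exact upper limit of $\log\mathcal E(\varepsilon)/(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$, where $\mathcal E(\varepsilon)$ is the least energy that reaches a given target within $\varepsilon$. Both constants come from one Green function whose values are filtrations, constructed as a harmonic map into a Euclidean building. For cyclic systems with linear parameter variation, the capacity and the exponent for constant targets are given in closed form.

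## I. Introduction

Steering a continuum of systems with one open-loop input is a basic task in magnetic resonance, quantum transport and robust motion planning. Such a transfer can usually be achieved only approximately. A designer therefore needs to know how much energy each further digit of accuracy costs, and how much an additional input saves.

The qualitative theory is well developed. Li [1] characterized ensemble controllability through the singular system of the input-to-state operator, and Zlotnik and Li [2] used that system to compute minimum-energy controls. Because the decay of the singular values was inaccessible, Li and Qi [3] turned to polynomial approximation and obtained rank conditions for $\dot X=\beta AX+Bu$. Further conditions appear in [4]–[6], and [7] constructs inputs from classical approximation theorems. Sharp rates are classical in scalar problems: the Bernstein–Walsh theorem governs polynomial approximation [8], and Widom [9] found the singular values for time and band limiting. Olshevsky [10] bounded the Gramian of a single system by a logarithmic capacity.

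To our knowledge, no sharp rate was known when several inputs interact across different parts of the spectrum, which is the main case of [3]. We obtain such rates for every one-parameter polynomial ensemble with nonredundant inputs. Theorem 2 gives the decay of the singular values, and Theorem 3 gives the approximation rate and the energy exponent of every continuous target. The main tool is a Green function that assigns a growth rate to each linear combination of the inputs. Its construction uses the harmonic map theory of [11]–[13]. Related ideas are the subharmonic limits of Eremenko and Sodin [14], Stahl's extremal domains [15], and the use of buildings in WKB analysis [16].

Section II fixes the setting and extracts the spectral data. Section III contains the main theorems, and Section IV applies them to linear parameter variation. The Green function is constructed in the Appendix.

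## II. Fundamental Results on the Input-to-State Operator

Consider
$$\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad \beta\in K=[\beta_1,\beta_2],\quad\beta_1<\beta_2,\tag{1}$$
where $A$ and $B$ are polynomial matrices of sizes $n\times n$ and $n\times m$. We use complex scalars. For real data this changes neither singular values nor minimum energies. Throughout, we assume:

**(H)** The columns of $B,AB,A^2B,\dots$ are linearly independent functions on $K$.

This holds for $A(\beta)=\beta A$ with $A$ invertible and $B$ constant of rank $m$. Controllability is not assumed.

The input-to-state operator is
$$L_Tu=\int_0^Te^{A(T-t)}Bu(t)\,dt,\qquad L_T:L_2([0,T],\mathbb C^m)\to L_2(K,\mathbb C^n),$$
with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The operator in [1], [3] differs from $L_T$ by the invertible factor $e^{-AT}$, which does not affect our asymptotics. Steering $X_0$ close to $X_1$ means approximating $\xi=X_1-e^{AT}X_0$ by $L_Tu$.

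Write $\|\cdot\|$ for the supremum norm on $K$, $\mathcal P_N$ for the $\mathbb C^m$-valued polynomials of degree at most $N$, and $R=(zI-A(\beta))^{-1}$. For an entire function $F=\sum f_kz^k$, put
$$\Lambda F=\sum_kA^kBf_k=\frac1{2\pi i}\oint RBF\,dz .$$
Then $L_Tu=\Lambda\hat u$, where $\hat u(z)=\int_0^Te^{zs}u(T-s)\,ds$. If $F$ is the Taylor polynomial of $\hat u$ of degree $M\ge1$, then
$$\|\Lambda\hat u-\Lambda F\|\le C^M\|u\|_2/M!\,.\tag{2}$$
Constants $C$ may change from line to line and never depend on the degree.

For $F\in\mathcal P_N$, the function $\Lambda F$ is a polynomial in $\beta$ of degree $O(N)$. Hence $\|\Lambda F\|\le CN\|\Lambda F\|_2$ by Nikolskii's inequality. By Bernstein's inequality, each fixed derivative of $\Lambda F$ is at most $C^N\|\Lambda F\|$ on a bounded set. It is at most $Ce^{\epsilon N}\|\Lambda F\|$ on a complex neighborhood of $K$ depending on $\epsilon>0$.

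Let $\mathcal M$ be the splitting field over $\mathbb C(z)$ of $\det(zI-A(\beta))$, viewed as a polynomial in $\beta$. It is the field of meromorphic functions on a compact Riemann surface $\mathcal S$, and $z:\mathcal S\to\hat{\mathbb C}$ is a Galois covering with group $\Gamma$. Put $\mathcal S_0=\{z\ne\infty\}$, and let $\zeta$ denote a local coordinate centered at the point under discussion.

Let $y_i\in\mathcal M$ be the distinct roots. They are nonconstant because the determinant is monic in $z$. Expand in partial fractions:
$$RB=\sum_{i}\sum_{k\ge1}\frac{C_{ik}}{(\beta-y_i)^k}+\text{a polynomial in }\beta,\qquad C_{ik}\in\mathcal M^{n\times m}.\tag{3}$$
Let $V_i\subset\mathcal M^m$ be the span of the rows of all the $C_{ik}$, and define
$$E_i=y_i^{-1}(K),\qquad V(p)=\sum_{i:\,p\in E_i}V_i .$$
Each $E_i$ is a finite union of arcs in $\mathcal S_0$, and $V(q)\subset V(p)$ for $q$ near $p$. The group $\Gamma$ permutes the pairs $(E_i,V_i)$. The letter $v$ denotes rows, $x$ denotes columns, and $V^\perp=\{x:vx=0\text{ for all }v\in V\}$.

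**Proposition 1.**

(a) For $v\in V_i$ there are finitely many rows $w_l\in\mathcal M^n$ such that $vF=\sum_lw_l\,(\Lambda F)^{(l)}(y_i)$ for all polynomials $F$.

(b) If $p\in\mathcal S_0$ and $x\in V(p)^\perp$, then $\zeta^aRBx$ is holomorphic near $\{p\}\times K$ for some $a\ge0$.

(c) $\sum_iV_i=\mathcal M^m$, and $|F(z)|\le C^N(1+|z|)^N\|\Lambda F\|$ for $F\in\mathcal P_N$, $N\ge1$.

*Proof:* The function
$$R\,(BF(z)-\Lambda F)=\sum_kR\,(z^kI-A^k)Bf_k\tag{4}$$
is polynomial in $(z,\beta)$. Comparing principal parts at $\beta=y_i$ gives (a). Part (b) follows from (3), since $x$ removes the terms with $y_i(p)\in K$.

If $\sum V_i$ were a proper subspace, its annihilator would be $\Gamma$-stable and so would contain a nonzero $x\in\mathbb C(z)^m$. By (3), $RBx$ is polynomial in $\beta$. Clearing denominators gives a polynomial $F\ne0$ with $RBF$ polynomial in $(z,\beta)$. Then $\Lambda F=0$, contrary to (H).

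Now (a) and Bernstein's inequality give $|F|\le C^N\|\Lambda F\|$ on a circle avoiding the poles of the $y_i$ and of the coefficients. The maximum principle gives (c). $\square$

## III. Singular Values and Control Energy of Linear Ensemble Systems

### A. The Green Filtration

**Example 1 (A Motivating Example).** Take $A(\beta)=\beta\,\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with distinct nonzero $\lambda_i$, and let $B$ have rows $(1,0),(0,1),(1,1)$. A bound on $\Lambda F$ controls $F_1$ on $\lambda_1K$, $F_2$ on $\lambda_2K$, and $F_1+F_2$ on $\lambda_3K$. No change of basis separates these three constraints. We must therefore record the growth of every combination $vF$ at every point.

Let $W$ be a finite-dimensional space over $\mathcal M$. A *semifiltration* is a map $\phi:W\to[-\infty,\infty)$ satisfying
$$\phi(0)=-\infty,\qquad\phi(v+v')\le\max\{\phi(v),\phi(v')\},\qquad\phi(fv)=\phi(v)\quad(f\ne0).$$
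It is a *filtration* if it is finite off $0$. A basis $(v_j)$ *splits* $\phi$ if $\phi(\sum f_jv_j)=\max_{f_j\ne0}\phi(v_j)$. The numbers $\phi(v_j)$ are then the *weights* of $\phi$.

Any two filtrations have a common splitting basis, and their distance $d$ is the Euclidean distance between the corresponding weight vectors. The resulting space $\mathcal B(W)$ is a complete CAT(0) Euclidean building, the product of a line and the cone over the Tits building of $W$ [17], [18]. An apartment consists of the filtrations split by a given basis. The functions $\phi\mapsto\phi(v)$, $v\neq0$, are convex and 1-Lipschitz.

We write $\phi/Z$ for the filtration on $W/Z$ obtained by minimizing over cosets. The dual filtration is $\phi^\vee(x)=-\min\{\phi(v):vx\ne0\}$. The dual of a splitting basis splits $\phi^\vee$, with opposite weights.

A family $p\mapsto\Phi_p\in\mathcal B(W)$ is called *harmonic* if it is locally Lipschitz and, off a closed set of zero length, it is locally split by a fixed basis with harmonic weights. The dual of a harmonic family is harmonic.

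**Definition 1.** A *Green filtration* of (1) is a continuous map $\Phi:\mathcal S_0\to\mathcal B(\mathcal M^m)$ with nonnegative weights that satisfies the following, where $Z(p)=\{v:\Phi_p(v)\le0\}$.

- **(G1)** Each $p\in\mathcal S_0$ has a neighborhood on which $q\mapsto\Phi_q/Z(p)$ is harmonic and $Z(p)=V(p)+Z(q)$.
- **(G2)** $\Phi-\log|z|$ extends continuously to $\mathcal S$.

**Theorem 1.** *Under (H), the ensemble (1) has exactly one Green filtration.*

*Proof:* See Appendix B. $\square$

By uniqueness, $\Phi$ is $\Gamma$-equivariant. The weights of $\Phi-\log|z|$ are therefore the same at all poles of $z$. Denote them by $-\log c_1,\dots,-\log c_m$, and define the **capacity of the ensemble** by
$$\mathrm{cap}=(c_1c_2\cdots c_m)^{1/m}.$$

Equivariance also shows that the flag of sublevel spaces of $\Phi_p$ is stable under the stabilizer of $p$. By Galois descent, it is defined over functions that are single-valued in $z$ near $z(p)$. Gaussian elimination then gives a splitting basis $(v_j)$ of $\Phi_p$ whose matrix is a holomorphic, invertible function of $z$ near $z(p)$. We call it an *adapted frame* and write $(x_j)$ for its dual basis. The same construction applies to $\Phi-\log|z|$ at a pole.

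**Proposition 2.** Let $p\in\mathcal S_0$, $\epsilon>0$, $0\ne v\in\mathcal M^m$ and $0\ne x\in V(p)^\perp$. There are $a\ge0$, a constant $C$ and a neighborhood of $p$ on which, for all $N$,
$$|\zeta^avF|\le Ce^{N(\Phi_p(v)+\epsilon)}\|\Lambda F\|,\tag{5}$$
$$|\zeta^a\ell(RBx)|\le Ce^{N(\Phi^\vee_p(x)+\epsilon)}\|\ell\|.\tag{6}$$
Here $F\in\mathcal P_N$, and $\ell$ is any bounded functional on $C(K,\mathbb C^n)$ that vanishes on $\Lambda\mathcal P_N$.

*Proof:* See Appendix C. $\square$

By the maximum principle, the factor $\zeta^a$ can be dropped whenever the function it multiplies has no pole at $p$.

### B. Decay of the Singular Values

Fix an adapted frame at a pole of $z$, with $v_j$ of weight $-\log c_j$. For a polynomial $F$, expand $v_jF=\sum_ka_{jk}z^k$ near infinity.

**Proposition 3.** Let $D=o(N)$ and $\mathcal I=\{N-D,\dots,N+D\}$. Uniformly for $F\in\mathcal P_{N+D}$, in the supremum norm,
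$$\operatorname{dist}(\Lambda F,\Lambda\mathcal P_{N-D-1})=e^{o(N)}\max_{j,\;k\in\mathcal I}c_j^N|a_{jk}|.$$

*Proof:* Given $\epsilon>0$, use (G2), Proposition 2 and compactness to choose a large circle $|z|=r$ on which, for large $N$,
$$|v_jF|\le e^{\epsilon N}(r/c_j)^N\|\Lambda F\|,\qquad|\ell(RBx_j)|\le e^{\epsilon N}(c_j/r)^N\|\ell\|,$$
whenever $\ell$ vanishes on $\Lambda\mathcal P_{N-D-1}$.

Subtracting an element of $\mathcal P_{N-D-1}$ from $F$ does not change $a_{jk}$ for $k\in\mathcal I$. Cauchy's estimate therefore gives the lower bound on the distance.

For the upper bound, write
$$\ell(\Lambda F)=\frac1{2\pi i}\sum_j\oint_{|z|=r}\ell(RBx_j)\,(v_jF)\,dz .$$
Since $\ell(RB)=\sum_k\ell(A^kB)z^{-k-1}=O(z^{-(N-D)-1})$, only the $a_{jk}$ with $k\in\mathcal I$ contribute. The second estimate and the Hahn–Banach theorem complete the proof. $\square$

**Theorem 2.** *Let (1) be a polynomial ensemble satisfying (H). For every $T>0$,*
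$$\boxed{\ \lim_{k\to\infty}k\,\sigma_k^{m/k}=\frac{e\,m\,T}{4}\,\mathrm{cap}.\ }$$

*Proof:* Removing the invertible factor $e^{AT/2}$, we may take $u$ on $[-T/2,T/2]$ and study $u\mapsto\Lambda\hat u$ with $\hat u=\int e^{zs}u(s)\,ds$. Estimate (2) still holds, and the Taylor coefficients of $\hat u$ are $f_k=\frac1{k!}\int s^ku$. For large $N$, set
$$D=\Big\lceil \frac N{\sqrt{\log N}}\Big\rceil,\qquad M=N+D,\qquad\gamma_k=\frac{(T/4)^k}{k!},\qquad\theta=\gamma_N\,\mathrm{cap}^N,$$
$$N_j=N+\Big\lfloor \frac{N\log(c_j/\mathrm{cap})}{\log N}\Big\rfloor,\qquad J=\sum_jN_j .$$
Then $N_j\in\mathcal I$, $\gamma_{N_j}c_j^N=\theta e^{o(N)}$, and $mN-m<J\le mN$. The ratios $M!/N!$ and $N!/(N-D)!$ grow faster than any exponential in $N$. In particular, the error in (2) is at most $\theta e^{-N}\|u\|_2$.

We need two moment estimates. First, any $f_0,\dots,f_M$ are attained by a polynomial $u$, depending linearly on them, with
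$$\|u\|_2\le e^{o(N)}\max_{k\in\mathcal I}\frac{|f_k|}{\gamma_k}+C^N\max_{l<N-D}l!\,|f_l|.\tag{7}$$
To see this, expand $u$ in orthonormal Legendre polynomials of degree at most $M$. Their coefficients of $s^k$ are at most $C\sqrt M\,(4/T)^k\binom{M}{\lfloor(M-k)/2\rfloor}$, and the binomial coefficient is $e^{o(N)}$ for $k\in\mathcal I$.

Second, every $u$ satisfies
$$|f_k|\le e^{o(N)}\gamma_k\|u\|_2+\frac{C^N}{k!}\max_{l<N-D}l!\,|f_l|\qquad(k\in\mathcal I).\tag{8}$$
Indeed, $s^k=(T/4)^k\sum_i\binom ki\mathsf T_{|k-2i|}(2s/T)$ in Chebyshev polynomials. The terms of degree at least $N-D$ have total size at most $e^{o(N)}(T/4)^k$. The others form a polynomial of degree less than $N-D$ with coefficients at most $C^N$.

Finally, $v_j$ and $x_j$ are holomorphic at infinity. So for $F\in\mathcal P_M$ and $k\in\mathcal I$,
$$|a_{jk}|\le e^{o(N)}\max_{l\ge k}|f_l|,\qquad|f_k|\le e^{o(N)}\max_{j,\;l\ge k}|a_{jl}|.\tag{9}$$

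(Lower bound) The $F\in\mathcal P_M$ with $a_{jk}=0$ for all $j$ and all $k\ge N_j$ form a space of dimension at least $J$. Take such an $F$ with $\|\Lambda F\|=1$. Proposition 3 and (9) give, for $k\in\mathcal I$,
$$|f_k|\le e^{o(N)}\max_{j:\,N_j>k}c_j^{-N}\le e^{o(N)}\gamma_k/\theta .$$
Proposition 1(c) gives $|f_l|\le C^N$ for all $l$. The control in (7) thus has $\|u\|_2\le e^{o(N)}/\theta$. By (2) and Nikolskii's inequality, $\|\Lambda\hat u\|_2\ge e^{-o(N)}$. The max–min principle yields $\sigma_J\ge\theta e^{-o(N)}$.

(Upper bound) Let $\|u\|_2=1$, and let $F$ be the Taylor polynomial of $\hat u$ of degree $M$. Impose the $J$ linear conditions
$$\Lambda F\perp\Lambda\mathcal P_{N-D-1}\ \text{ in }L_2(K),\qquad a_{jk}=0\quad(N-D\le k<N_j).$$
Nikolskii's inequality, Proposition 3 and (9) give
$$\|\Lambda F\|\le e^{o(N)}\max_j\ \max_{N_j\le k\le M}c_j^N|f_k|.\tag{10}$$
Inserting the crude bound $|f_k|\le C^k/k!$ shows that $\|\Lambda F\|\le C^N/N!$. By Proposition 1(c), $|f_l|\le C^N/N!$ for every $l$. The last term of (8) is then at most $\gamma_k$, so $|f_k|\le e^{o(N)}\gamma_k$ on $\mathcal I$. A second use of (10) gives $\|\Lambda F\|\le\theta e^{o(N)}$. With (2), this yields $\sigma_{J+1}\le\theta e^{o(N)}$.

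Changing $N$ by a bounded amount changes $\theta$ by a factor $N^{O(1)}$. Hence, for $k=mN+O(1)$,
$$\sigma_k=\Big(\frac{eT\,\mathrm{cap}}{4N}\Big)^Ne^{o(N)},$$
which is the assertion. $\square$

**Remark 1.** The reachability condition of [1] is $\sum_k|\xi_k|^2/\sigma_k^2<\infty$, where $\xi_k$ are the coefficients of $\xi$ along the left singular vectors. It holds if $\limsup k|\xi_k|^{m/k}<emT\,\mathrm{cap}/4$ and fails under the reverse strict inequality.

### C. Minimum Energy for a Prescribed Accuracy

For $\xi\in C(K,\mathbb C^n)$, define
$$\delta_N=\operatorname{dist}(\xi,\Lambda\mathcal P_N),\qquad\mathcal E(\varepsilon)=\inf\{\|u\|_2^2:\|L_Tu-\xi\|\le\varepsilon\},$$
with $\inf\emptyset=\infty$.

**Definition 2.** The target $\xi$ *extends to level* $t>0$ if there are an open cover $\{U_\alpha\}$ of $\mathbb C$ and holomorphic maps $H_\alpha:U_\alpha\to\mathbb C^m$ such that:

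1. for each $\beta\in K$, the function $R\,(BH_\alpha-\xi)$ of $z$ has no pole in $U_\alpha$;
2. $v(H_\alpha-H_{\alpha'})$ vanishes near $p$ whenever $z(p)\in U_\alpha\cap U_{\alpha'}$ and $\Phi_p(v)<t$.

Let $\rho(\xi)$ be the supremum of these levels, or $0$ if there are none.

Condition 1 says that $H_\alpha$ solves $\Lambda H=\xi$ locally in the spectrum. For $\dot X=\beta X+u$, the definition asks that $\xi$ continue analytically to the sublevel set $\{g<t\}$ of the Green function $g$ of $K$.

**Theorem 3.** *Let (1) be a polynomial ensemble satisfying (H). For every $T>0$ and $\xi\in C(K,\mathbb C^n)$,*
$$\boxed{\ \limsup_{N\to\infty}\delta_N^{1/N}=e^{-\rho(\xi)},\qquad\limsup_{\varepsilon\to0}\frac{\log^+\mathcal E(\varepsilon)}{\log\frac1\varepsilon\,\log\log\frac1\varepsilon}=\frac2{\rho(\xi)}.\ }$$
*Moreover, $\rho(\xi)=\infty$ if and only if $\xi=\Lambda F$ for an entire function $F$.*

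*Proof:* (Extension implies approximation) Suppose that $\xi$ extends to level $t$. Near infinity there is no spectrum and all weights exceed $t$. We may therefore take a finite cover in which one member is a neighborhood of infinity carrying $H_\alpha=0$.

Choose a subordinate smooth partition of unity $\chi_\alpha$ on $\hat{\mathbb C}$, and put $Y=\sum_\alpha\chi_\alpha R(BH_\alpha-\xi)$. For each $\beta$, this function is smooth in $z$ and equals $-\xi/z+O(z^{-2})$ near infinity. By Stokes' formula,
$$\xi=-\frac1\pi\iint\bar\partial Y,\qquad\bar\partial Y=\sum_\alpha(\bar\partial\chi_\alpha)\,RB(H_\alpha-H_{\alpha'})\ \text{ on }U_{\alpha'}.$$
Take an adapted frame at a point $p$ above $U_\alpha\cap U_{\alpha'}$. By condition 2, $H_\alpha-H_{\alpha'}$ is locally a holomorphic combination of those $x_j$ with $\Phi_p(v_j)\ge t$. These lie in $V(p)^\perp$ and satisfy $\Phi_p^\vee(x_j)\le-t$.

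By Proposition 1(b) and condition 1, $RB(H_\alpha-H_{\alpha'})$ is holomorphic near $\{p\}\times K$. Thus $\bar\partial Y$ is a continuous, compactly supported function with values in $C(K,\mathbb C^n)$. Now (6), the maximum principle and compactness give
$$|\ell(\xi)|\le Ce^{-N(t-\epsilon)}\|\ell\|$$
for every $\ell$ vanishing on $\Lambda\mathcal P_N$. Hence $\delta_N\le Ce^{-N(t-\epsilon)}$.

(Approximation implies extension) Suppose that $\|\Lambda F_N-\xi\|\le Ce^{-t'N}$ with $F_N\in\mathcal P_N$, and let $0<t<t'$. Apply (5) to $F_{N+1}-F_N$. After clearing poles, $vF_N$ converges locally uniformly on $\{p:\Phi_p(v)<t'\}$.

Fix $z_0$ and an adapted frame at a point $p$ above it. Let $Q=\{j:\Phi_p(v_j)<t'\}$. On a small disc $U$ about $z_0$, the functions
$$G_N=\sum_{j\in Q}x_j\,(v_jF_N)$$
converge uniformly to a holomorphic function $H$.

Shrink $U$ so that $d(\Phi_p,\Phi_q)<t'-t$ on the component above $U$ containing $p$. There, $\Phi_q(v)<t$ implies $v\in\operatorname{span}_{j\in Q}v_j$, and so $vH=\lim vF_N$ near $q$. By equivariance, this identity holds at all points above $U$. The functions $H$ obtained from different discs therefore satisfy condition 2.

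By (4), the principal parts of $R(BG_N-\Lambda F_N)$ in $U$ are those of $RB\sum_{j\notin Q}g_jx_j$, with $g_j=-v_jF_N$. By Proposition 1(b), for small $U$ these principal parts depend only on jets of the $g_j$ at $z_0$ of a fixed order. They thus lie in a fixed finite-dimensional space of functions of $(z,\beta)$, which is closed under pointwise limits.

It follows that the principal parts of $R(BH-\xi)$ are those of $RB\sum_{j\notin Q}g_jx_j$ for some polynomials $g_j$. Subtracting $\sum_{j\notin Q}g_jx_j$ from $H$ achieves condition 1 and preserves condition 2. This proves the first formula.

(Energy) Let $0<t<\rho(\xi)$ and $N=\lceil t^{-1}\log\frac1\varepsilon\rceil$. For small $\varepsilon$ there is $F\in\mathcal P_N$ with $\|\Lambda F-\xi\|\le\varepsilon/2$. Its coefficients are at most $C^N$ by Proposition 1(c).

The orthonormal Legendre polynomials on $[0,T]$ of degree at most $2N$ have coefficients at most $C^N$. Hence there is $u$ with $\|u\|_2\le C^NN!$ such that $F$ is the Taylor polynomial of $\hat u$ of degree $2N$. The error in (2) is at most $C^NN!/(2N)!\le\varepsilon/2$. Thus $\log^+\mathcal E(\varepsilon)\le(2+o(1))N\log N$, and the upper limit is at most $2/t$.

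Conversely, suppose that the upper limit is less than $2/t$. For $\varepsilon=e^{-tN}$ and large $N$, some control achieves accuracy $\varepsilon$ with $\|u\|_2\le N^{\eta N}$, where $\eta<1$ is fixed. By (2) with $M=N$, we get $\delta_N\le2e^{-tN}$. Hence $\rho(\xi)\ge t$, which proves the second formula.

Finally, if $\delta_N^{1/N}\to0$, then Proposition 1(c) shows that the best approximants converge to an entire $F$ with $\Lambda F=\xi$. The converse follows by truncating the Taylor series. $\square$

**Remark 2.** For a fixed $\xi$, the energy exponent does not depend on $T$. In discrete time, $\delta_N$ is the least error attainable from rest in $N+1$ steps. The first formula then gives the number of steps needed per digit of accuracy, as an upper limit.

## IV. Ensembles with Linear Parameter Variation

Let $A(\beta)=\beta A$ with $A$ invertible, and let $B$ be constant of rank $m$. Denote the distinct eigenvalues of $A$ by $\lambda_i$ and their spectral projections by $P_i$. Then $\mathcal S=\hat{\mathbb C}$, $y_i=z/\lambda_i$ and $E_i=\lambda_iK$. Expanding the resolvent shows that $V_i$ is the row space of $P_iB$. In particular, the nilpotent part of $A$ does not affect the capacity.

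Suppose that one basis $(v_j)$ contains a basis of every $V_i$. Then it splits $\Phi$, with the classical Green functions of the sets $\bigcup_{i:\,v_j\in V_i}E_i$ as weights. In this case $\mathrm{cap}$ is the geometric mean of their logarithmic capacities. In general, as in Example 1, no such basis exists.

Put $\Pi(z)=\sum_{i:\,z\in E_i}P_i$. For real eigenvalues, the rank conditions of [3] amount to
$$\operatorname{rank}\Pi(z)B=\operatorname{rank}\Pi(z)\quad\text{for all }z.\tag{11}$$

**Corollary 1.** *For these ensembles, assume (11), and let $\xi$ be a constant vector outside the range of $B$. Then $0<\rho(\xi)<\infty$. Consequently, steering from $0$ to within $\varepsilon$ of $\xi$ requires energy at most $\varepsilon^{-O(\log\log(1/\varepsilon))}$, and no bound polynomial in $1/\varepsilon$ holds.*

*Proof:* If $\xi=\sum\beta^kA^kBf_k$ with $F$ entire, then $\xi=Bf_0$. Hence $\rho<\infty$.

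The complement of $E=\bigcup E_i$ is connected and dense. By (G1), $Z=0$ off $E$, and then $Z(p)=V(p)$ everywhere. Cover $E$ by finitely many discs $U_\alpha$ whose closures meet only those $E_i$ that contain their centers $z_\alpha$. By (11), choose constant vectors $H_\alpha$ with $\Pi(z_\alpha)(BH_\alpha-\xi)=0$. Complete the cover by an open set whose closure misses $E$, and take $H_\alpha=0$ there. Condition 1 holds.

For $q\in\overline U_\alpha\cap\overline U_{\alpha'}$, the vector $H_\alpha-H_{\alpha'}$ annihilates $V(q)=Z(q)$. Thus $\Phi_q^\vee(H_\alpha-H_{\alpha'})<0$. By compactness, these values are at most $-t$ for some $t>0$, which is condition 2. $\square$

**Example 2 (Cyclic Systems).** Let $A$ be the cyclic shift on $\mathbb C^n$ and let $\beta_1>0$. Take left eigenvectors $w_j$ for $\lambda_j=e^{2\pi ij/n}$. Suppose that every $m$ cyclically consecutive rows $b_j=w_jB$ are independent, as happens when $m$ consecutive coordinates are actuated. With $\kappa=n/m$, we claim that
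$$\mathrm{cap}=\Big(\frac{\beta_2^\kappa-\beta_1^\kappa}4\Big)^{1/\kappa},\qquad\rho(\xi)=\frac1\kappa\log\frac{\beta_2^{\kappa/2}+\beta_1^{\kappa/2}}{\beta_2^{\kappa/2}-\beta_1^{\kappa/2}}\tag{12}$$
for every constant $\xi$ outside the range of $B$.

Let $g$ be the Green function of $[\beta_1^\kappa,\beta_2^\kappa]$. For $z=re^{i\vartheta}$ off finitely many rays, exactly $m$ consecutive integers $j$ satisfy $|\vartheta-2\pi j/n|<\pi/\kappa$. Let $\Phi_z$ be split by these $b_j$, with weights
$$\phi_j(z)=\kappa^{-1}g\big(r^\kappa e^{i\kappa(\vartheta-2\pi j/n)}\big).$$
The value $g(se^{i\psi})$ increases strictly with $|\psi|\in[0,\pi]$. On an exceptional ray, the leaving and entering vectors therefore both carry the strictly largest weight. Exchanging them does not change the filtration, and that weight continues harmonically.

At $0$ all weights equal $t_0=g(0)/\kappa$, and $\Phi$ is Lipschitz there because $\kappa\ge1$. Only $\phi_j$ vanishes on $E_j$, so (G1) holds. At infinity every weight is $\log|z|-\kappa^{-1}\log\frac{\beta_2^\kappa-\beta_1^\kappa}{4}+o(1)$. This gives (G2) and the formula for the capacity.

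For $t<t_0$, the sets $\{\phi_j\le t\}$ are compact subsets of their open sectors, because $g\ge g(0)$ on the left half-plane. The vectors $b_j$ with $\phi_j(z)\le t$ are independent. Constant local solutions of the equations $b_jH=w_j\xi$ then extend $\xi$ to level $t$.

For $t>t_0$, an extension would continue each identity $b_jH=w_j\xi$ along the segment from $E_j$ to $0$. This would give $BH(0)=\xi$, a contradiction. Hence $\rho(\xi)=t_0$, proving (12).

Example 3 of [3] is a rescaled cyclic system with $n=3$ and $K=[0.8,1.2]$. For such targets, its energy exponent $2/\rho$ is about $4.92$ with one actuated coordinate and $1.59$ with two.

## V. Conclusions

For one-parameter polynomial ensembles with nonredundant inputs, the Green filtration determines both the decay of the singular values and the energy exponent of every continuous target. In general it is the solution of a convex variational problem, and for the cyclic systems above it is explicit. The results concern a fixed horizon. Horizons that grow with the required accuracy remain to be studied.

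## VI. Appendix

### A. Comparison Principles

Call a family $\nu_p$ of semifiltrations *subharmonic* if each function $p\mapsto\nu_p(v)$ is subharmonic, allowing the constant $-\infty$.

We use the following local splitting. Suppose that $Z$ is a sublevel space of $\phi$. Every filtration $\psi$ close to $\phi$ is smaller on $Z$ than off $Z$, so $\psi(v)=(\psi/Z)(v)$ for $v\notin Z$. The map $\psi\mapsto(\psi|_Z,\psi/Z)$ is then a local isometry onto a neighborhood in $\mathcal B(Z)\times\mathcal B(W/Z)$.

**Lemma 1.** A harmonic family $\Phi$ is subharmonic. If $\nu$ is any subharmonic family, then $h(p)=\max_{v\ne0}(\nu_p(v)-\Phi_p(v))$ is subharmonic.

*Proof:* The maximum is attained on any basis splitting $\Phi_p$. Together with the continuity of $\Phi$, this makes $h$ upper semicontinuous.

Let $\phi_1\ge\phi_2\ge\cdots$ be the weights, and put $s_l=\phi_1+\dots+\phi_l$ and $s_0=0$. Off the exceptional set $\Sigma$, the functions $h$, $\Phi(v)$ and $s_l$ are locally maxima of finitely many subharmonic functions. Closed sets of zero length are removable for Lipschitz subharmonic functions, so $\Phi(v)$ and $s_l$ are subharmonic everywhere. Put $w=\sum_ls_l$.

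Given $p$, choose $v$ attaining $h(p)$, and let $l$ be the least index with $\phi_l(p)=\Phi_p(v)$. Near $p$ we have $\Phi(v)\le\phi_l$. Therefore
$$h+w\ge\nu(v)+(w-s_l+s_{l-1}),$$
with equality at $p$. The right side is subharmonic, so $h+w$ satisfies the submean inequality at every point.

Since $w$ is Lipschitz, $\Delta w$ gives mass $O(r)$ to discs of radius $r$, and hence no mass to $\Sigma$. Thus $\Delta(h+w)\ge\Delta w$ both on and off $\Sigma$. As $w$ is continuous, $h$ is subharmonic. $\square$

**Lemma 2.** Let $\Phi$ be a Green filtration.

(a) Let $\nu$ be a subharmonic family on $\mathcal S_0$, with $\nu_p\le0$ on $V(p)$ and $\nu\le\log|z|+O(1)$ near the poles. Then $\nu\le\Phi$.

(b) Let $\mu_p\le0$ be semifiltrations on $V(p)^\perp$, with $\mu\le-\log|z|+O(1)$ near the poles. Suppose that each $\mu_p(x)$ is subharmonic on $\{p:x\in V(p)^\perp\}$. Then $\mu_p\le\Phi_p^\vee$ on $V(p)^\perp$.

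*Proof:* (a) Fix $\kappa>1$ and put $h(p)=\max_{v\ne0}(\nu_p-\kappa\Phi_p)(v)$. This function is upper semicontinuous and tends to $-\infty$ at the poles. Suppose that it has a maximum $h^*>0$ at $p$. We show that $h=h^*$ near $p$, which is impossible because $\mathcal S_0$ is connected.

Choose a complement $Z'$ of $Z(p)$. By local splitting, $\Phi|_{Z'}$ is harmonic near $p$, and $h(p)$ is attained on $Z'$ or on $Z(p)$. In the first case, Lemma 1 and the maximum principle give the claim.

In the second case, $\nu_p(v)=h^*$ for some $v\in Z(p)$. For $q$ near $p$, we have $\nu_q<h^*/2$ on $V(p)$ and $\nu_q\le h(q)$ on $Z(q)$. By (G1),
$$\nu_q(v)\le\max\{h^*/2,\,h(q)\}\le h^*.$$
The maximum principle forces $\nu_q(v)=h^*$, and so $h(q)=h^*$. Thus $h\le0$ everywhere. Let $\kappa\to1$.

(b) Fix $0<\kappa<1$. For $q$ near $p$, put
$$h_p(q)=\max_{0\ne x\in Z(p)^\perp}(\mu_q-\kappa\Phi_q^\vee)(x),\qquad h(p)=\max\{0,h_p(p)\}.$$
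On $Z(p)^\perp$, the family $\Phi^\vee$ is dual to $\Phi/Z(p)$. So $h_p$ is subharmonic near $p$ by Lemma 1.

We have $Z(q)\subset Z(p)$, and $\Phi_p^\vee(x)=0$ for $x\notin Z(p)^\perp$. Therefore
$$h_p(q)\le h(q)\le\max\{h_p(q),\,d(\Phi_p,\Phi_q)\}.$$
Thus $h$ is upper semicontinuous and is constant near any positive maximum. Since $h$ vanishes near the poles, $h=0$. Letting $\kappa\to1$ proves the claim on $Z(p)^\perp$. For the remaining $x$, we have $\mu_p(x)\le0=\Phi_p^\vee(x)$. $\square$

### B. Proof of Theorem 1

(Uniqueness) A Green filtration is a subharmonic family. Indeed, for $0\ne v\in Z(p)$, the function $\Phi(v)$ has a minimum at $p$. For $v\notin Z(p)$, it equals $(\Phi/Z(p))(v)$ near $p$, and Lemma 1 applies. Lemma 2(a) now bounds any two Green filtrations by each other.

(Existence) Write $\mathcal B=\mathcal B(\mathcal M^m)$ and fix a conformal metric on $\mathcal S$. Choose a smooth subharmonic function $g_0$ on $\mathcal S_0$ that vanishes near $\bigcup E_i$ and equals $\log|z|$ plus a constant near the poles. Put $\omega=\Delta g_0\ge0$.

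Call $\Psi\in W^{1,2}(\mathcal S,\mathcal B)$ *admissible* if $\Psi(v)\le0$ quasi-everywhere on $E_i$, for each $i$ and each $v$ in a fixed basis of $V_i$. We minimize
$$\mathcal J(\Psi)=\frac12\int|\nabla\Psi|^2-\int(\operatorname{tr}\Psi)\,\omega$$
over admissible maps, where $\operatorname{tr}$ is the sum of the weights $\psi_j$.

*Step 1: A minimizer exists.* For each chosen basis vector $v$, the function $\Psi(v)^+$ vanishes on an arc. Poincaré's inequality gives $\|\Psi(v)^+\|_2\le C\|\nabla\Psi\|_2$. These vectors span $\mathcal M^m$, so the same bound holds for every $\psi_j^+$. Hence
$$\mathcal J(\Psi)\ge\tfrac12\|\nabla\Psi\|_2^2-C\|\nabla\Psi\|_2+\sum_j\int\psi_j^-\,\omega .$$
A second use of Poincaré's inequality shows that the sublevel sets of $\mathcal J$ are bounded in $L_2(\mathcal S,\mathcal B)$.

They are also closed and convex. Energy is convex and lower semicontinuous, $\operatorname{tr}$ is affine, and the constraints are convex and pass to weak $W^{1,2}$ limits. In a complete CAT(0) space, a decreasing sequence of nonempty bounded closed convex sets has nonempty intersection. So a minimizer $\Psi$ exists.

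Put $\Phi=\Psi+g_0$. Integration by parts shows that $\Phi$ minimizes energy among admissible modifications supported in compact subsets of $\mathcal S_0$. Near the poles, $\Psi$ is an unconstrained energy minimizer and hence Lipschitz. This gives (G2).

Replacing all weights of $\Phi$ by their positive parts is a 1-Lipschitz operation. It preserves admissibility and changes $\Phi$ only on a compact set. We may therefore assume that the weights are nonnegative.

*Step 2: A variational inequality.* Let $U$ be a coordinate disc about $p$ that meets only those $E_i$ containing $p$. We claim that
$$P\in\mathcal B,\ \ P\le0\text{ on }V(p)\quad\Longrightarrow\quad d^2(\Phi,P)\text{ is weakly subharmonic in }U.\tag{13}$$
For $\eta\in C_c^\infty(U)$ with $0\le\eta\le1$, the geodesic combination $\Phi_\eta=(1-\eta)\Phi+\eta P$ is admissible. The CAT(0) comparison inequality gives, as in [11], [12],
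$$|\nabla\Phi_\eta|^2\le|\nabla\Phi|^2-\nabla\eta\cdot\nabla\big[(1-\eta)\,d^2(\Phi,P)\big].$$
Replace $\eta$ by $s\eta$, use minimality, and let $s\downarrow0$. This proves (13).

*Step 3: Continuity.* Given $\delta>0$, the Courant–Lebesgue lemma provides a small circle about $p$ on which $\Phi$ is continuous with oscillation at most $\delta$. We may also require the constraints to hold at all points of the circle, since this excludes only a null set of radii.

The circle meets every $E_i$ containing $p$. For any $q$ on it, the filtration $P=\Phi_q-\delta$ is thus nonpositive on these $V_i$, and hence on their sum $V(p)$. By (13), the bound $d(\Phi,P)\le(1+\sqrt m)\delta$ extends from the circle to its interior. Therefore $\Phi$ is continuous, and $V(p)\subset Z(p)$.

*Step 4: Condition (G1).* Near $p$, use the local product $\mathcal B(Z(p))\times\mathcal B(\mathcal M^m/Z(p))$. The constraints involve only the first factor. Projection onto a small ball does not increase energy, so competitors may be kept inside this product neighborhood. Thus $\Phi/Z(p)$ is a local energy minimizer, and it is harmonic by Appendix D.

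Continuity gives $Z(q)\subset Z(p)$ near $p$. For the reverse inclusion in (G1), take $x\in V(p)^\perp\setminus Z(p)^\perp$. Let $P_s$ equal $0$ on the nonzero rows annihilating $x$, and $s>0$ on all other nonzero rows. In a common splitting basis,
$$d^2(\Phi,P_s)=\sum_j\phi_j^2+2s\,\Phi^\vee(x)+s^2 .$$
Apply (13), divide by $s$, and let $s\to\infty$. This shows that $\Phi^\vee(x)$ is subharmonic in $U$. It is nonpositive and vanishes at $p$, so it vanishes throughout $U$.

Hence $x\notin Z(q)^\perp$ for every $q\in U$. We conclude that $(V(p)+Z(q))^\perp\subset Z(p)^\perp$, which completes (G1). $\square$

### C. Proof of Proposition 2

Choose $a$ large enough to remove the pole of $v$ at $p$, and define
$$\nu_p(v)=\inf_{r>0}\ \limsup_{N\to\infty}\frac1N\log\sup\big\{|\zeta^avF|:\ |\zeta|\le r,\ F\in\mathcal P_N,\ \|\Lambda F\|\le1\big\}.$$
The supremum can be taken on the circle $|\zeta|=r$. Therefore $\nu_p(v)$ is independent of $a$ and is unchanged when $v$ is multiplied by a nonzero meromorphic function. So $\nu_p$ is a semifiltration.

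Locally, $\nu(v)$ is the decreasing limit, as $N_0\to\infty$, of the upper semicontinuous regularizations of
$$\sup_{N\ge N_0}\ \sup_F\ \frac1N\log|\zeta^avF| .$$
These are locally bounded above by Proposition 1(c), so $\nu$ is a subharmonic family. Proposition 1(c) also gives $\nu\le\log|z|+O(1)$ near the poles. Proposition 1(a) and Bernstein's inequality give $\nu_p\le0$ on $V(p)$. Lemma 2(a) now yields $\nu\le\Phi$, which is (5).

Define $\mu_p(x)$ in the same way from the functions $\zeta^a\ell(RBx)$, where $\|\ell\|\le1$ and $\ell$ vanishes on $\Lambda\mathcal P_N$. By Proposition 1(b), these functions are holomorphic and uniformly bounded near $p$. Thus $\mu\le0$, and $\mu$ is subharmonic where it is defined. The expansion $\ell(RB)=\sum_{k>N}\ell(A^kB)z^{-k-1}$ gives $\mu\le-\log|z|+O(1)$ near the poles. Lemma 2(b) yields (6). $\square$

### D. Regularity Theorem for Harmonic Maps [12], [13]

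Maps from a Riemannian domain into a complete CAT(0) space form a complete CAT(0) space in the $L_2$ metric, on which energy is convex and lower semicontinuous [12]. Local energy minimizers are locally Lipschitz [12, Theorem 2.4.6].

Suppose that the target is a Euclidean building, not necessarily locally finite. Then, outside a closed set of Hausdorff codimension at least two, every point has a neighborhood that the minimizer maps into one apartment [13, Theorem 1.1]. On such a neighborhood the apartment coordinates are harmonic functions. On a surface, a local minimizer into $\mathcal B(W)$ is therefore a harmonic family in the sense of Section III-A.
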